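# LONG-RUN OUTCOMES OF DIFFUSION LEARNING OVER MULTI-TEAM NETWORK GAMES WITH SHARED TEAM COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work determines what diffusion learning among $T\ge2$ competing teams can reach when the game need not be monotone and the network is not fixed in advance. Gradients are Lipschitz, and teammates share a cost up to linear offsets. For confining games, possibly nonconvex, we characterize all limits of time-averaged play as the step-sizes and offsets vanish, the horizon grows, and the network and initialization vary. Over matched networks, where rivals observe each other site by site and the teams share a Perron vector, the limits are exactly the equilibria against convex proximal deviations. Over all networks, they are exactly the team-wise versions of these equilibria on an explicit convex set. For scalar strategies and smooth costs with positive own curvature, this set consists of the rationalizable profiles, and every limit is approached by attracting steady states. We also give a necessary and sufficient condition for mean-square stability that is uniform over matched networks and robust to offsets. For quadratic games, we find the exact worst-case rate over these networks.

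***Index Terms*—** Multi-network game, diffusion learning, correlated equilibrium, rationalizability, stability analysis

## 1. INTRODUCTION

Diffusion strategies [2] have been extended from cooperative networks to two competing teams [3], [4], and then to any number of teams by Perng, Shashkov, Cai, and Sayed [1]. Their m-ATC-ITC algorithm approaches the Nash equilibrium of a diagonally dominant game when the step-sizes are small enough for the given network. Related results assume monotonicity [4], [5], [6], or compute a topology-dependent bias around the equilibrium [7]. However, many games are not monotone, and a constant step-size that is small for one network is not small for another. This leaves open what diffusion learns in general, and which assumptions are needed for it to learn a Nash equilibrium.

Without networks, gradient play is known to have no regret against gradient-field and proximal deviations (Ahunbay [8]; Cai, Daskalakis, Luo, Wei, and Zheng [9]). Adaptive play also eliminates iteratively dominated strategies [10]. These results give outer bounds on what is learned. An exact description is known for calibrated learning in almost all finite games [11]. In static models, a common prior leads to correlated equilibrium [12] and different priors lead to rationalizability [13], [14]. Morris [15] relates such models to local interaction.

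We obtain exact descriptions for diffusion, with the Perron vectors in the role of priors. For teams with shared costs, our contributions are as follows: (1) for confining games, we characterize the long-run outcomes over matched networks and over all networks, and construct networks that sustain each outcome; (2) we prove that robust stability, uniformly over matched networks, is equivalent to the existence of a team-separable convex Lyapunov function; and (3) for quadratic games, we compute the worst rate over matched networks with given mixing rates, which shows that a matrix-weighted form of Rosen's condition [16] is necessary for this stability.

## 2. NETWORK MODEL AND ALGORITHMS

This section defines the game, two solution concepts, and the outcomes of the algorithm.

### 2.1. Game Formulation

Team $t\in[T]$ has a set $\mathcal N^{(t)}$ of $K_t$ agents, a strategy $x^{(t)}\in\mathbb R^{M_t}$, and a cost $J^{(t)}(x)$, where $x=\mathrm{col}\{x^{(t)}\}\in\mathbb R^M$. Write $F_t=\nabla_tJ^{(t)}$ and $F=\mathrm{col}\{F_t\}$. Agent $k\in\mathcal N^{(t)}$ has the local cost $J^{(t)}(x)+b_k^{\mathsf T}x^{(t)}$. We call $b_k$ its *offset* and put $b_{\max}=\max_k\|b_k\|$.

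Let $\Phi_t$ be the set of convex functions on $\mathbb R^{M_t}$ with 1-Lipschitz gradient. For $\varphi\in\Phi_t$, define
$$D_\varphi(x):=\nabla\varphi(x^{(t)})^{\mathsf T}F_t(x).$$

**Definition 1** (Proximal equilibrium)**.** *A probability measure $\pi$ on $\mathbb R^M$ with finite second moment is* obedient for team $t$ *if*
$$\int D_\varphi\,\mathrm d\pi\le0\qquad\forall\,\varphi\in\Phi_t.\tag{1}$$
*It is a* proximal equilibrium *if it is obedient for every team.*

By Moreau's theorem [17], the maps $\mathrm{id}-\nabla\varphi$ with $\varphi\in\Phi_t$ are exactly the proximal maps of closed proper convex functions. Definition 1 is thus the first-order form of the concept in [9], restricted to convex functions. If each cost is convex in its own strategy, (1) says that no team gains by applying a proximal map to its strategy. The concept then lies between correlated and coarse correlated equilibrium, and its point masses are the Nash equilibria.

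**Definition 2** (Self-supporting set)**.** *A product $S=\prod_tS_t$ of nonempty compact convex sets is* self-supporting *if, for all $t$ and $u\in\mathbb R^{M_t}$, some maximizer $x\in S$ of $u^{\mathsf T}x^{(t)}$ satisfies $u^{\mathsf T}F_t(x)\le0$.*

### 2.2. The m-ATC-ITC algorithm

Agent $k\in\mathcal N^{(t)}$ holds a vector $\boldsymbol x_{k,i}\in\mathbb R^M$, consisting of its strategy and its estimates of the other teams. For our costs, the algorithm of [1] is
$$\boldsymbol\psi_{k,i}^{(\tau)}=\boldsymbol x_{k,i-1}^{(\tau)}-\mu^{(\tau)}\big(F_\tau(\boldsymbol x_{k,i-1})+b_k^{(\tau)}+\boldsymbol s_{k,i}^{(\tau)}\big),\qquad\tau\in[T],\tag{2a}$$
$$\boldsymbol x_{k,i}^{(t)}=\sum_{\ell\in\mathcal N^{(t)}}a_{\ell k}^{(t)}\boldsymbol\psi_{\ell,i}^{(t)},\tag{2b}$$
$$\boldsymbol x_{k,i}^{(\tau)}=\sum_{\ell\in\mathcal N^{(t)}}c_{\ell k}^{(tt)}\boldsymbol\psi_{\ell,i}^{(\tau)}+\sum_{\ell\in\mathcal N^{(\tau)}}c_{\ell k}^{(\tau t)}\boldsymbol x_{\ell,i}^{(\tau)},\qquad\tau\ne t.\tag{2c}$$
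Here $\boldsymbol s$ is gradient noise and $b_k^{(t)}=b_k$. For $\tau\ne t$, $b_k^{(\tau)}$ is the offset of a fixed member of team $\tau$. The largest and smallest step-sizes are $\mu_{\max}$ and $\mu_{\min}>0$. A *steady state* is a fixed point of the noise-free recursion.

**Definition 3** (Networks)**.** *In a* network*, each $A^{(t)}=[a^{(t)}_{\ell k}]$ is left-stochastic and primitive, with Perron vector $p^{(t)}$, and each $[C^{(tt)};C^{(\tau t)}]$ is left-stochastic. The network is*

1. regular *if every $C^{(tt)}$ is irreducible and every $C^{(\tau t)}$ is nonzero, as in [1, Assumption 1];*
2. matched *if the agents of every team are indexed by the same set of sites, $C^{(tt)}=0$, $C^{(\tau t)}=I$ for $\tau\neq t$, and all $A^{(t)}$ have the same Perron vector $p$.*

Matched networks have strong cross-team links in the sense of [4]. They describe, for example, firms that have one branch in each market and use their own doubly stochastic matrices. Agents at a site $k$ start from a common vector, and therefore always hold a common vector $\boldsymbol x_{k,i}$.

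**Definition 4** (Outcomes)**.** *A* run *consists of a network, step-sizes, offsets, noise, deterministic initial states, and a horizon $n$. Its distribution of play for team $t$ is*
$$\bar\pi^{(t)}=\frac1n\sum_{i=0}^{n-1}\sum_{k\in\mathcal N^{(t)}}p_k^{(t)}\,\mathrm{Law}(\boldsymbol x_{k,i}).$$
*A sequence of runs is* long *if the initial states are uniformly bounded, $\mu_{\max}\to0$, $b_{\max}\to0$, and $n\mu_{\min}\to\infty$. An* outcome *is a weak limit of $(\bar\pi^{(1)},\dots,\bar\pi^{(T)})$ along a long sequence. A closed set $S$ is* absorbing *if $\max_k\mathbb E\,\mathrm{dist}^2(\boldsymbol x_{k,n},S)\to0$ along every long sequence.*

The network may change along the sequence, and the step-size ratios are unrestricted.

## 3. THEORETICAL ANALYSIS

We first characterize the outcomes and then turn to stability.

### 3.1. Assumptions of the game

**Assumption 1** (Smoothness)**.** *$F$ is $L$-Lipschitz.*

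**Assumption 2** (Gradient noise process)**.** *Given the past, the noises have zero mean, are uncorrelated across agents, and satisfy $\mathbb E[\|\boldsymbol s_{k,i}^{(\tau)}\|^2\mid\boldsymbol{\mathcal F}_{i-1}]\le\sigma^2(1+\|\boldsymbol x_{k,i-1}\|^2)$ for a fixed $\sigma\ge0$.*

**Assumption 3** (Confinement)**.** *There are $a,r>0$ such that $x^{(t)\mathsf T}F_t(x)\ge a\|x^{(t)}\|^2$ whenever $\|x^{(t)}\|\ge r$.*

Assumptions 1 and 2 are in force throughout. Assumption 3 replaces bounded strategy sets and is used only where stated. Constants $C$ never depend on the network.

### 3.2. Main results

The first lemma combines the regret argument of [8], [9] with Jensen's inequality.

**Lemma 1** (Convex recursion)**.** *Let $\varphi\in\Phi_t$. For any agent $k$, write $\boldsymbol x=\boldsymbol x_{k,i-1}$, $b=b_k^{(t)}$, and $\mu=\mu^{(t)}$. Then*
$$\mathbb E\varphi(\boldsymbol\psi^{(t)}_{k,i})\le\mathbb E\Big[\varphi(\boldsymbol x^{(t)})-\mu D_\varphi(\boldsymbol x)-\mu\nabla\varphi(\boldsymbol x^{(t)})^{\mathsf T}b+\tfrac{\mu^2}2\big(\|F_t(\boldsymbol x)+b\|^2+\sigma^2(1+\|\boldsymbol x\|^2)\big)\Big].\tag{3}$$
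*Steps (2b) and (2c) increase neither the maximum of $\mathbb E\varphi$ over all agents nor its $p^{(t)}$-average over team $t$.*

*Proof.* Inequality (3) follows from $\varphi(y+v)\le\varphi(y)+\nabla\varphi(y)^{\mathsf T}v+\|v\|^2/2$ and Assumption 2. Every $\boldsymbol x^{(t)}_{k,i}$ is a convex combination of the $\boldsymbol\psi^{(t)}_{\ell,i}$. Jensen's inequality and $A^{(t)}p^{(t)}=p^{(t)}$ give the last claim. □

**Lemma 2** (Necessary conditions)**.** *Under Assumption 3, there is an absorbing self-supporting set $R$. In every outcome, $\pi^{(t)}$ is supported on $R$ and is obedient for team $t$.*

*Proof.* Along a long sequence, the last two terms of (3) are at most $\mu^{(t)}o(1)(1+\mathbb E\|\boldsymbol x\|^2)$, uniformly in $k$ and $i$.

*Step 1: moments.* Let $\varphi_t(y)=\frac12(\|y\|-r)_+^2$. Assumption 3 gives $D_{\varphi_t}\ge2a\varphi_t$. Put $U_{t,i}=\max_k\mathbb E\varphi_t(\boldsymbol x_{k,i}^{(t)})$ and $U_i=\max_tU_{t,i}$. By Lemma 1,
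$$U_{t,i}\le(1-2a\mu^{(t)})U_{t,i-1}+2a\mu^{(t)}\epsilon\,(1+U_{i-1}),\qquad\epsilon\to0.$$
Once $\epsilon\le1/2$ and $2a\mu_{\max}\le1$, induction gives $U_i\le\bar U:=\max\{U_0,1\}$. Hence $U_{t,n}\le(e^{-2an\mu_{\min}}+2\epsilon)\bar U\to0$. So second moments are uniformly bounded, and the product of the balls of radius $r$ is absorbing.

*Step 2: intersections.* Let $d$ be a finite sum of squared distances to closed sets, one of which is compact. Let $f$ be continuous, of at most quadratic growth, and nonpositive where $d=0$. For each $\varepsilon>0$, the ratio $f/d$ is bounded on $\{f\ge\varepsilon\}$, so
$$f\le\varepsilon+C_\varepsilon d.\tag{4}$$

Let $R$ be the intersection of all absorbing products of closed convex sets. If $R$ were empty, a finite subfamily would have empty intersection, and (4) with $f=1$ would contradict absorption. By compactness, for each $\varepsilon$ some finite subfamily has its intersection inside $\{\mathrm{dist}^2(\cdot,R)<\varepsilon\}$. Applying (4) to $f=\mathrm{dist}^2(\cdot,R)-\varepsilon$ shows that $R$ is absorbing.

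Set $m=\lceil\sqrt{n/\mu_{\min}}\rceil$, so that $m\mu_{\min}\to\infty$ and $m/n\to0$. Replacing each horizon by the worst time in $[m,n]$ gives another long sequence. Therefore
$$\max_{m\le i\le n}\max_k\mathbb E\,\mathrm{dist}^2(\boldsymbol x_{k,i},R)\to0.\tag{5}$$

*Step 3: $R$ is self-supporting.* Suppose Definition 2 fails for some $t$ and unit vector $u$, and let $h=\max_{x\in R}u^{\mathsf T}x^{(t)}$. By compactness, there is $\delta>0$ such that $u^{\mathsf T}F_t(x)\ge\delta$ whenever $x\in R$ and $u^{\mathsf T}x^{(t)}\ge h-\delta$. The function $\varphi(y)=\frac12(u^{\mathsf T}y-h+\delta)_+^2$ then satisfies $D_\varphi\ge2\varphi$ on $R$.

Let $Y_i=\max_k\mathbb E\varphi(\boldsymbol x^{(t)}_{k,i})$. Lemma 1, (5), and (4) with $f=2\varphi-D_\varphi$ give
$$Y_i\le(1-2\mu^{(t)})Y_{i-1}+\mu^{(t)}o(1),\qquad m<i\le n.$$
Thus $Y_n\to0$, and the half-space $\{u^{\mathsf T}x^{(t)}\le h-\delta\}$ is absorbing. It does not contain $R$, which is a contradiction.

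*Step 4: obedience.* Average (3) with the weights $p^{(t)}$ and sum over $i$. By Lemma 1 and Step 1,
$$\int D_\varphi\,\mathrm d\bar\pi^{(t)}\le C_\varphi\Big(\frac1{n\mu^{(t)}}+\mu^{(t)}+b_{\max}\Big).\tag{6}$$
Step 1 and (5) give $\int\mathrm{dist}^2(\cdot,R)\,\mathrm d\bar\pi^{(t)}\to0$. The limit is therefore supported on $R$, and functions of quadratic growth are uniformly integrable. Passing to the limit in (6) proves (1). □

The converse requires turning an obedient measure into a combination matrix. We use a finite form of the projection in convex order studied by Gozlan and Juillet [18]. The error of the best combination matrix turns out to be a proximal deviation, so obedience forces it to vanish.

**Lemma 3** (Network synthesis)**.** *Fix $t$, $\mu^{(t)}$, finitely many points $x_k\in\mathbb R^M$, and a positive probability vector $p$. Put $\psi_k=x_k^{(t)}-\mu^{(t)}F_t(x_k)$. There exist a left-stochastic $A$ with $Ap=p$ and a function $\varphi\in\Phi_t$ such that*
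$$g_k:=x_k^{(t)}-\sum_\ell a_{\ell k}\psi_\ell=\nabla\varphi(x_k^{(t)}),\qquad\sum_kp_k\|g_k\|^2\le\mu^{(t)}\sum_kp_kD_\varphi(x_k).\tag{7}$$
*Suppose further that $\pi$ is compactly supported and obedient for team $t$. If measures $\sum_kp_k\delta_{x_k}$ with atoms in $\mathrm{supp}\,\pi$ converge weakly to $\pi$, then $\max_k\|g_k\|\to0$.*

*Proof.* The left-stochastic matrices with $Ap=p$ form a compact convex set $\mathcal A$ that contains $I$ and is closed under products. Choose $A\in\mathcal A$ to minimize $\sum_kp_k\|g_k\|^2$, and let $z_k=\sum_\ell a_{\ell k}\psi_\ell$. If another matrix in $\mathcal A$ produces $z'_k$, optimality gives
$$\sum_kp_k\,g_k^{\mathsf T}(z_k'-z_k)\le0.\tag{8}$$

Take a cycle of distinct indices $k_1,\dots,k_q$, with $k_{q+1}=k_1$. Obtain $A'$ from $I$ by letting agent $k_j$ move weight $\eta/p_{k_j}$ from itself to $k_{j+1}$. For small $\eta>0$ we have $A'\in\mathcal A$, and (8) for $AA'$ reads
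$$\sum_jg_{k_j}^{\mathsf T}(z_{k_{j+1}}-z_{k_j})\le0.$$
So the pairs $(z_k,g_k)$ are cyclically monotone. By [19, Thm. 24.8], there is a closed proper convex $f$ with $g_k\in\partial f(z_k)$ for all $k$. Since $x_k^{(t)}=z_k+g_k$, we have $z_k=\mathrm{prox}_f(x_k^{(t)})$. The Moreau envelope $\varphi$ of $f$ therefore satisfies $g_k=\nabla\varphi(x_k^{(t)})$. For the matrix $I$ we have $z'_k-z_k=g_k-\mu^{(t)}F_t(x_k)$, and (8) becomes the inequality in (7).

For the last claim, (7) and Cauchy–Schwarz bound $\sum_kp_k\|g_k\|^2$. The 1-Lipschitz maps $\nabla\varphi$ are thus locally uniformly bounded. Every subsequence has a further subsequence along which they converge locally uniformly to some $\nabla\varphi_\infty$ with $\varphi_\infty\in\Phi_t$. By (7) and (1), $\int\|\nabla\varphi_\infty(x^{(t)})\|^2\mathrm d\pi\le0$. Hence this gradient vanishes on $\mathrm{supp}\,\pi$, and the claim follows. □

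Offsets turn approximate steady states into exact ones. Suppose all $C^{(tt)}=0$, and one iteration without noise or offsets maps the states $x_k$ to $x_k'$. Then $\{x_k'\}$ is a steady state for the offsets
$$b_k=\frac{x_k'^{(t)}-x_k^{(t)}}{\mu^{(t)}}+F_t(x_k)-F_t(x_k'),\qquad k\in\mathcal N^{(t)},\tag{9}$$
because (2a) reproduces the same vectors $\psi_k^{(t)}$.

**Theorem 1** (Outcomes over matched networks)**.** *Under Assumption 3, the outcomes over matched networks are exactly the tuples $(\pi,\dots,\pi)$ where $\pi$ is a proximal equilibrium. For any fixed step-sizes, each such $\pi$ is a limit of distributions of play of steady states on matched networks with $b_{\max}\to0$.*

*Proof.* On a matched network all $\bar\pi^{(t)}$ coincide, so Lemma 2 gives necessity.

Conversely, let $\pi$ be a proximal equilibrium. Testing (1) with the functions $\varphi_t$ from Step 1 of Lemma 2 shows that $\pi$ has compact support. Approximate it by measures $\sum_kp_k\delta_{x_k}$ with atoms in its support, and create one site per atom. Apply Lemma 3 to each team, and replace the resulting matrix $A$ by the primitive matrix $(1-\eta)A+\eta p\mathbf 1^{\mathsf T}$.

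As the approximation improves and $\eta\to0$, the displacement caused by one iteration tends to zero uniformly over the sites. Equation (9) then gives the required steady states. To obtain a long sequence, take step-sizes $1/j$ and horizon $j^2$. Start the noise-free recursion at a steady state whose approximation error and offsets are at most $1/j$. □

**Theorem 2** (Outcomes over all networks)**.** *Under Assumption 3:*

1. *$R$ is the largest self-supporting set. A closed set is absorbing if and only if it contains $R$.*
2. *The outcomes are exactly the tuples in which each $\pi^{(t)}$ is supported on $R$ and is obedient for team $t$. For any fixed step-sizes, each such tuple is a limit of distributions of play of steady states on regular networks with $b_{\max}\to0$.*
3. *Suppose all $M_t=1$, $F$ is continuously differentiable, and $\partial F_t/\partial x^{(t)}>0$. Then $R$ is the set of rationalizable profiles. If $\mu_{\max}L\le1$, the steady states in part 2 can be chosen locally exponentially stable.*

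*Proof. Parts 1 and 2.* Let $S$ be self-supporting and fix the step-sizes. Comparing support functions gives
$$S_t\subseteq\mathrm{conv}\{x^{(t)}-\mu^{(t)}F_t(x):x\in S\}.\tag{10}$$
Take a finite $\delta$-net of $S$, and give every team one *frame agent* at each point of the net. By (10), each frame agent can combine the adapted strategies of its frame teammates to recover its own strategy within $(1+\mu^{(t)}L)\delta$.

If obedient measures $\pi^{(t)}$ on $S$ are given, add *main agents* to team $t$. Their states, weights $p$, and combination matrix come from Lemma 3. At this point $A^{(t)}$ is block diagonal. Set $C^{(tt)}=0$, and let each agent copy block $\tau$ from a frame agent of team $\tau$ whose strategy is within $\delta$ of its current estimate.

Next replace $A^{(t)}$ by $(1-\eta)A^{(t)}+\eta q\mathbf 1^{\mathsf T}$. Here $q$ is a positive probability vector that equals $(1-\eta)p$ on the main agents, if there are any. The new Perron vector also equals $(1-\eta)p$ on those agents. One iteration moves all states arbitrarily little, so (9) gives a nearby steady state with arbitrarily small offsets.

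To make the network regular, set $C^{(tt)}=(\eta'/K_t)\mathbf 1\mathbf 1^{\mathsf T}$ and multiply the cross-team matrices by $1-\eta'$. Keep the strategies fixed, and regard the offsets (9) as Lipschitz functions of the new estimates. Then (2b) still holds, and (2c) is a fixed-point equation for the estimates with Lipschitz constant $O(\eta')$. Its solution tends to the previous estimates as $\eta'\to0$.

As in Theorem 1, these steady states give long sequences. The frame states become dense in $S$, so every closed absorbing set contains $S$. Together with Lemma 2, this proves part 1. Taking $S=R$ proves part 2.

*Part 3: rationalizability.* Represent a box $\prod_t[l_t,h_t]$ by $z=(h_t,-l_t)_t\in\mathbb R^{2T}$, and define
$$G_{t,+}(z)=\min_yF_t(h_t,y),\qquad G_{t,-}(z)=-\max_yF_t(l_t,y),$$
where $y$ ranges over $\prod_{\tau\ne t}[l_\tau,h_\tau]$. The map $G$ is Lipschitz, and each component is nonincreasing in the other coordinates of $z$. The box is self-supporting exactly when $G(z)\le0$.

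The rationalizable set is the largest product set in which every strategy is a best response to a belief on the other factors [14]. Any product set with this property is bounded by Assumption 3. By the first-order condition and continuity, its enclosing box satisfies $G\le0$. Conversely, suppose $G(z)\le0$ and $x^{(t)}\in[l_t,h_t]$. Then $F_t(x^{(t)},\cdot)$ takes a nonpositive and a nonnegative value on the box, so it vanishes at some $y$, to which $x^{(t)}$ is the best response. Thus $R$ is the rationalizable set.

*Part 3: stability.* Let $z^0$ represent $R$, and let $c\in\mathbb R^{2T}$ be positive. The set $Z_c=\{z:G(z)\le c\}$ is compact by Assumption 3 and closed under coordinatewise maxima. It therefore has a greatest element $z^c$, with the following properties:

- $z^c>z^0$ in every coordinate, since $G(z^0)<c$.
- $G(z^c)=c$, since a slack coordinate could otherwise be raised.
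- $z^c\to z^0$ as $c\to0$, by the maximality of $R$.

A Lipschitz map between open subsets of $\mathbb R^{2T}$ sends its nondifferentiability points and its critical points to a null set [20, Ch. 3]. Hence there are arbitrarily small $c$ for which $G'(z^c)$ exists and is invertible. Let $N=I-\mathcal MG'(z^c)$, where the diagonal matrix $\mathcal M$ lists each step-size twice. Since $\mu_{\max}L\le1$, the matrix $N$ is nonnegative, so $Nv=\rho(N)v$ for some nonzero $v\ge0$.

Invertibility excludes $\rho(N)=1$. If $\rho(N)>1$, then $G'(z^c)v$ is negative wherever $v$ is positive, and the other components of $G$ cannot increase along $v$. Then $z^c+\eta v\in Z_c$ for small $\eta>0$, contradicting maximality. Therefore $\rho(N)<1$.

Now give team $t$ only two frame agents, with strategies $h_t,l_t$ taken from $z^c$ and offsets $-c_{t,+},c_{t,-}$. Each puts all its weight on itself in (2b). Set $C^{(tt)}=0$, and choose their cross-team weights so that their estimates attain the extrema defining $G(z^c)$. The frame then evolves by
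$$z\mapsto z-\mathcal M(\widetilde G(z)-c),$$
where $\widetilde G$ is continuously differentiable, $\widetilde G\ge G$ near $z^c$, and $\widetilde G(z^c)=G(z^c)$. So the two maps have the same derivative at $z^c$, and the Jacobian of the frame is $N$.

The main agents obtain their estimates as fixed convex combinations of the frame strategies, and use the offsets (9). Their Jacobian block is $A^{\mathsf T}\mathrm{diag}\{1-\mu^{(t)}\partial F_t/\partial x^{(t)}\}$, whose $\infty$-norm is below one. All estimates are linear functions of the current strategies, and the Jacobian in the strategies is block triangular. Its spectral radius is therefore below one. By the implicit function theorem, the steady state and its stability survive the small changes of $A^{(t)}$ and $C^{(\tau t)}$ used above to make the network regular. □

Nonzero offsets and noise-free runs are not needed to obtain the outcomes in Theorems 1 and 2. Fix the step-sizes and the horizon, start at one of the constructed steady states, remove the offsets, and allow any noise satisfying Assumption 2. Replace each agent (each site, if matched) by $q$ copies, splitting the weights evenly. The largest root-mean-square deviation $e_i$ from the steady state satisfies
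$$e_i\le C(e_{i-1}+b_{\max}+q^{-1/2}),\qquad e_0=0,$$
where $b_{\max}$ refers to the removed offsets. This deviation can be made arbitrarily small over the whole horizon.

### 3.3. Stability over all matched networks

Let $F(x^\star)=0$, so that $x^\star$ is a Nash equilibrium if each cost is convex in its own strategy. For vectors indexed by sites, write $\|v\|_p^2=\sum_kp_k\|v_k\|^2$. Stack the offsets at each site into $b$, and put $\mathrm{MSD}_i=\sum_kp_k\mathbb E\|\boldsymbol x_{k,i}-x^\star\|^2$.

Separable convex Lyapunov functions are a classical sufficient tool for reaction–diffusion systems [21]. In our setting they are also necessary.

**Theorem 3** (Exact condition for uniform stability)**.** *The following are equivalent.*

*(a) There are $\nu>0$ and $\varphi_t\in\Phi_t$ with $\nabla\varphi_t(x^{(t),\star})=0$ such that*
$$\sum_tD_{\varphi_t}(x)\ge\nu\|x-x^\star\|^2\qquad\forall\,x\in\mathbb R^M.\tag{11}$$

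*(b) For every $\sigma\ge0$ and $\varepsilon_{\rm m}\in(0,1]$, there are $\mu_0,c,C>0$ such that, on every matched network and for all offsets, step-sizes with $\mu_{\max}\le\mu_0$ and $\mu_{\min}\ge\varepsilon_{\rm m}\mu_{\max}$ give*
$$\mathrm{MSD}_i\le C(1-c\mu_{\max})^i\,\mathrm{MSD}_0+C\big(\sigma^2\mu_{\max}+\|b\|_p^2\big).$$

*(c) For one choice of step-sizes and one constant $C$, every steady state on every matched network, with any offsets, satisfies $\|x-x^\star\|_p\le C\|b\|_p$.*

*Proof.* Translate so that $x^\star=0$. This changes $\sigma$ by a constant factor.

*(a) ⇒ (b).* Normalize $\varphi_t(0)=0$, and replace $\varphi_t$ by $(\varphi_t+\frac\delta2\|\cdot\|^2)/(1+\delta)$ with $\delta=\nu/(2L)$. Then (11) holds with a smaller $\nu$, and
$$V_i=\sum_t\frac{\mu_{\max}}{\mu^{(t)}}\sum_kp_k\,\mathbb E\varphi_t(\boldsymbol x_{k,i}^{(t)})$$
lies between two positive constant multiples of $\mathrm{MSD}_i$. With $e=\mathrm{MSD}_{i-1}$, Lemma 1 gives
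$$V_i\le V_{i-1}-\mu_{\max}\big(\nu e-\sqrt e\,\|b\|_p\big)+C\mu_{\max}^2\big(e+\|b\|_p^2+\sigma^2\big).$$
Use $\sqrt e\,\|b\|_p\le\nu e/4+\|b\|_p^2/\nu$, choose $\mu_0$ with $C\mu_0\le\nu/4$, and iterate.

*(b) ⇒ (c).* Take $\sigma=0$, start at the steady state, and let $i\to\infty$.

*(c) ⇒ (a).* Take any finite set of points $x_k$ with positive weights $p_k$. Apply Lemma 3 to each team, and stack the errors into $g_k\in\mathbb R^M$. By (9), $x-g$ is a fixed point for offsets with $\|b\|_p\le(1/\mu_{\min}+L)\|g\|_p$. The matrices need not be primitive, but applying (9) and (c) to $(1-\eta)A+\eta p\mathbf 1^{\mathsf T}$ and letting $\eta\to0$ shows that the bound in (c) still holds. Hence $\|x\|_p\le C'\|g\|_p$.

Multiply each $\varphi_t$ by $\mu^{(t)}/\mu_{\max}$, and set $\nu=1/(C'^2\mu_{\max})$. Then (7) gives
$$\sum_kp_k\Delta_\varphi(x_k)\ge0,\qquad\Delta_\varphi(x):=\sum_tD_{\varphi_t}(x)-\nu\|x\|^2.\tag{12}$$

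We may take $\varphi$ in the set $\Phi^0$ of tuples whose values and gradients vanish at the origin. To see this, apply the construction to the weights $\eta p_k$, with an extra point at $0$ of weight $1-\eta$. Since $\Delta_\varphi(0)=0$, inequality (12) is unchanged. By (7),
$$(1-\eta)\sum_t\|\nabla\varphi_t(0)\|^2\le\eta\,\mu_{\max}^2L^2\|x\|_p^2.$$
Let $\eta\to0$ and apply the Arzelà–Ascoli theorem.

The set $\Phi^0$ is convex, and it is compact under locally uniform convergence of gradients. For fixed points $x_k$, the vectors $(\Delta_\varphi(x_k))_k$ with $\varphi\in\Phi^0$ thus form a compact convex set. If this set missed the nonnegative orthant, strict separation would give weights that violate (12) for every $\varphi\in\Phi^0$. So the closed sets $\{\varphi\in\Phi^0:\Delta_\varphi(x)\ge0\}$, $x\in\mathbb R^M$, have the finite intersection property. Any element of their intersection satisfies (11). □

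Strong monotonicity implies (11) with quadratic $\varphi_t$. The implication (c) ⇒ (b) shows that a uniform bound on steady states alone rules out cycles and divergence at small step-sizes.

For quadratic games we can also account for connectivity. The *mixing rate* of $A$ is the norm of $A^{\mathsf T}$ on $\{v:p^{\mathsf T}v=0\}$ with respect to $\|\cdot\|_p$. It is at most one by Jensen's inequality. Let $\mathcal W$ be the set of positive definite matrices $\mathrm{blkdiag}\{W_t\}$, and let $\|\cdot\|_W$ denote the norm $(x^{\mathsf T}Wx)^{1/2}$ and its operator norm.

**Theorem 4** (Worst-case rate)**.** *Let $F(x)=H(x-x^\star)$, $B=I-\mathrm{blkdiag}\{\mu^{(t)}I_{M_t}\}H$, and $\Lambda=\mathrm{blkdiag}\{\lambda_tI_{M_t}\}$ with $\lambda_t\in(0,1]$. Over matched networks in which $A^{(t)}$ has mixing rate at most $\lambda_t$, the supremum of the spectral radius of the noise-free recursion is*
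$$\max\Big\{\rho(B),\ \inf_{W\in\mathcal W}\|\Lambda B\|_W\Big\}.\tag{13}$$
*Moreover, the conditions of Theorem 3 hold if and only if $WH+H^{\mathsf T}W\succ0$ for some $W\in\mathcal W$.*

*Proof.* Take $x^\star=0$ and $b=0$. The recursion acts as $B$ on consensus states. The complementary subspace $\{\sum_kp_kx_k=0\}$ is also invariant, and on it the next state satisfies $\sum_kp_k\|x_k'\|_W^2\le\sum_kp_k\|\Lambda Bx_k\|_W^2$. This gives the upper bound, and shows that every network has spectral radius at least $\rho(B)$.

Let $0<\gamma<\inf_W\|\Lambda B\|_W$. We begin with a separation argument familiar from robust control [22]. The cone of matrices $\gamma^2W-(\Lambda B)^{\mathsf T}W\Lambda B$, with $W\succeq0$ block diagonal, contains no positive definite matrix. Hence some nonzero $\Sigma\succeq0$ satisfies
$$\gamma^2\Sigma_{tt}\preceq\lambda_t^2(B\Sigma B^{\mathsf T})_{tt}\qquad\forall\,t.$$
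Let $U_t$ and $V_t$ be the block rows of $\Sigma^{1/2}$ and $B\Sigma^{1/2}$. Then $\gamma U_t=\lambda_tV_tO_t$ for some $M\times M$ matrices with $\|O_t\|\le1$.

It remains to realize the $O_t$ by stochastic matrices. Fix $\delta\in(0,1)$, and let $\boldsymbol\omega$ be uniform on the unit sphere of $\mathbb R^M$. Partition the sphere into cells $E_k$ of diameter at most $\eta$, probability $p_k>0$, and barycenter $\omega_k$. Then $\sum_kp_k\omega_k=0$, and $\Gamma=\sum_kp_k\omega_k\omega_k^{\mathsf T}$ tends to $I/M$ as $\eta\to0$. For an orthogonal matrix $O$, define
$$a^0_{\ell k}=\Pr(O\boldsymbol\omega\in E_\ell\mid\boldsymbol\omega\in E_k),\qquad r_k=O\omega_k-\sum_\ell a^0_{\ell k}\omega_\ell,$$
$$a_{\ell k}=(1-\delta)a^0_{\ell k}+p_\ell\big(\delta+(1-\delta)\,\omega_\ell^{\mathsf T}\Gamma^{-1}r_k\big).$$
Here $\|r_k\|\le\eta$ and $\sum_kp_kr_k=0$. Once $\eta\|\Gamma^{-1}\|<\delta$, the matrix $A$ is positive and left-stochastic, with
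$$Ap=p,\qquad\sum_\ell a_{\ell k}\omega_\ell=(1-\delta)O\omega_k.$$

Every contraction is a convex combination of orthogonal matrices, so such a matrix $A_t$ exists for each $O_t$. The matrix $A^{(t)}=\lambda_tA_t+(1-\lambda_t)p\mathbf 1^{\mathsf T}$ has mixing rate at most $\lambda_t$. On this network, one iteration multiplies the nonzero state $x_k=\Sigma^{1/2}\omega_k$ by $(1-\delta)\gamma$. This proves (13).

Finally, $WH+H^{\mathsf T}W\succ0$ gives (11) with quadratic $\varphi_t$. Conversely, Theorem 3(b) with equal step-sizes bounds all spectral radii away from one. By (13) with $\Lambda=I$, some $W\in\mathcal W$ satisfies $B^{\mathsf T}WB\prec W$, and hence $WH+H^{\mathsf T}W\succ0$. □

## 4. EXAMPLES

We consider scalar strategies $x_t$ and costs
$$J^{(t)}(x)=\tfrac12x_t^2+x_t\sum_{\tau\ne t}n_{t\tau}\tanh x_\tau.$$
These costs are strongly convex in $x_t$ and satisfy Assumptions 1 and 3.

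**An attracting outcome that is not a correlated equilibrium.** Let $T=3$ and
$$F(x)=\mathrm{col}\{x_1+2\tanh x_2,\ \ x_2+2\tanh x_1+2\tanh x_3,\ \ x_3-2\tanh x_2\}.$$
Gradient play with a common step-size $\mu<1$ converges globally to the unique Nash equilibrium $0$. Indeed, $x_1+x_3$ decays geometrically, which drives $x_2$ and then $x_1,x_3$ to zero.

Now use two sites and no offsets. Team 3 averages exactly. Agents of teams 1 and 2 put weight $w$ on the other site, where $0<w<\mu/(2+2\mu)$. There is $q>0$ with
$$(1-2w)\big(1-\mu+2\mu\tanh(q)/q\big)=1,$$
and the states $\pm(q,-q,0)$ form a steady state.

Put $s=\mathrm{sech}^2q<\tanh(q)/q$. The consensus modes have eigenvalues $1-\mu$ and $1-\mu\pm2\mathrm i\mu\sqrt{s(1-s)}$. The disagreement modes have eigenvalues $0$ and $(1-2w)(1-\mu\pm2\mu s)$. All lie inside the unit circle, whereas the Nash state has the eigenvalue $(1-2w)(1+\mu)>1$. This is a Turing pattern [23]. Its distribution is a proximal equilibrium, but it is not a correlated equilibrium because $\mathbb E[F_1\mid x_1]\ne0$.

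**Matched versus general networks.** Let $n_{t\tau}=\kappa\in(0,1)$, which gives a Cournot-type game with saturation. With $\tanh$ applied entrywise,
$$\sum_t\tanh(x_t)F_t(x)\ge(1-\kappa)\|\tanh x\|^2,\qquad\sum_tx_tF_t(x)\ge\tfrac12\|x\|^2-\tfrac{T^2}2\|\tanh x\|^2.$$
So (11) holds with $\varphi_t'(y)$ proportional to $\tanh y+2(1-\kappa)y/T^2$, and learning is stable uniformly over matched networks.

On the other hand, $R=[-q,q]^T$, where $q$ is the largest solution of $q=\kappa(T-1)\tanh q$. For two teams, $R=\{0\}$. If $\kappa(T-1)>1$, then $q>0$. By Theorem 2, every profile in this cube is then played, to any accuracy and with arbitrarily small offsets, at an attracting steady state of some regular network.

## 5. CONCLUSIONS

For confining games with shared team costs, we characterized the long-run outcomes of diffusion learning. Matched networks produce exactly the proximal equilibria, and general networks produce their team-wise versions on the largest self-supporting set. We also found the exact condition for robust stability that is uniform over matched networks, and the worst-case rate in quadratic games. The constructed networks may be large, directed, and slowly mixing, and the steady states in Theorem 1 need not be attracting. Characterizing the attracting outcomes over matched networks, and treating teammates with substantially different costs, remain open.
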